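# Scheduling Meek Functions in Causal Orientation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The known directions of some edges in a causal DAG often determine the directions of others. These are found by iterating Meek's four rules until nothing changes. Call the exhaustive application of one rule a *pass*. We ask whether a fixed sequence of passes works for every graph. We show that five passes, with rules 1, 2, 3, 4, 1, suffice under arbitrary consistent knowledge of edge directions. More precisely, a sequence works if and only if it contains 12, 31 and 141 as subsequences. We give the corresponding characterizations for essential graphs and for chain components. In particular, the essential graph results from a pass of rule 1, one comparison of in-degrees, and another pass of rule 1. Finally, we determine which subsets of the rules can be closed by a fixed sequence. Six subsets cannot, and they may need linearly many passes.

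## 1. Introduction

Observational data usually identify a causal directed acyclic graph (DAG) only up to its skeleton and v-structures (Verma and Pearl, 1990). Interventions and expert knowledge reveal more edge directions, and these in turn force others. Meek (1995) proved that four local rules find every forced direction. Since one rule can create work for another, the rules are run in a loop until the graph stops changing.

Safaeian, Salehkaleybar and Tabandeh (2022) call this task causal orientation learning (COL). They introduced the *Meek functions* $M_1,\dots,M_4$, where $M_i$ applies rule $i$ exhaustively, and joint versions such as $M_{12}$ and $M_{14}$. They proved that $M_{124}=M_{14}\circ M_2$ on partially oriented chain components, and that $M_{1234}=M_{12}\circ M_3$ when only v-structures are oriented. Both identities still contain a loop between two rules, and their algorithm COLD (Essential) alternates $M_1$ and $M_2$ until convergence. This suggests the question studied here: *is the loop over the rules needed at all, and if not, which fixed orders can replace it?*

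Earlier work avoids the loop by using a DAG or by restricting the input. Chickering (1995) computes the essential graph from a topological order of a DAG in the class. Wienöbst et al. (2021) allow background knowledge: they construct a consistent DAG and then visit its nodes once, in total time $O(n^3)$. Luttermann et al. (2023) found this approach faster than the direct iteration used in common software. For restricted inputs, Wienöbst et al. (2023) handle a single-node intervention in linear time, and Bang and Didelez (2023) show that rule 1 alone incorporates tiered knowledge into an essential graph. Fang et al. (2022) characterize the graphs at which the loop stops. We know of no earlier constant bound on the number of passes for general inputs.

Our contributions are as follows.

- We decompose $M_{1234}$, on every consistent input, into three independent compositions of single-rule functions.
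- We characterize all complete sequences of passes for general inputs, for recovering essential graphs, and for chain components. The shortest have five, four and four passes, respectively.
- We show that, for essential graphs, one comparison of in-degrees can replace rules 2, 3 and 4.
- We determine which joint Meek functions are finite compositions of their own rules. Although $M_{1234}$ is, none of $M_{12}$, $M_{14}$, $M_{123}$ and $M_{124}$ is.

Section 2 fixes terminology. Section 3 states the general results, Section 4 applies them to particular COL problems, and Section 5 concludes. All proofs are in the appendices.

## 2. Background and Terminology

A partially directed acyclic graph (PDAG) $G$ has undirected edges and directed edges, called *arcs*, and no directed cycle. We write $uv$ for the arc from the tail $u$ to the head $v$. We write $u\sim v$ if $u$ and $v$ are adjacent, and $u\not\sim v$ if they are distinct and nonadjacent. A *v-structure* is a triple $x\to c\leftarrow y$ with $x\not\sim y$.

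An *extension* of $G$ is a DAG that contains the arcs of $G$ and has the same skeleton and v-structures. Throughout, $G$ is *extendable*, meaning that it has an extension. We denote its set of arcs by $P$. An arc is *compelled* if it lies in every extension, and $C$ is the set of compelled arcs.

We identify a graph obtained during orientation with its arc set $X$, where $P\subseteq X\subseteq C$. All these graphs have the same v-structures. The mixed-edge union of Safaeian et al. then becomes ordinary union.

We call $G$ a *pattern* if each of its arcs belongs to a v-structure. Safaeian et al. use the term minimal PDAG. For a pattern, $C$ is the arc set of the *essential graph*.

## 3. Schedules of Meek Functions

### 3.1 Meek Rules and Meek Functions

Each rule takes an edge $a-c$ that is undirected in $X$ and adds the arc $ac$.

| Rule | Condition |
|---|---|
| 1 | $pa\in X$ for some $p\not\sim c$ |
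| 2 | $ab,bc\in X$ for some $b$ |
| 3 | $x\to c\leftarrow y$ is a v-structure, $a\sim x$, $a\sim y$, and $x\to a\leftarrow y$ is not a v-structure |
| 4 | $db,bc\in X$, where $d\not\sim c$, $a\sim d$ and $a\sim b$ |

As in the first row of Table 1 of Safaeian et al., the two other edges at $a$ in rules 3 and 4 may be directed or undirected. Corollary 6 and Remark 7 treat other conventions.

The rules are sound, since in each case the arc $ca$ would force a cycle or a new v-structure. We use the following completeness theorem of Meek (1995): *starting from $P$ and applying the rules until none applies produces $C$.* In particular, every arc of $C\setminus P$ is the conclusion of a rule whose premises lie in $C$.

**Definition 1 (Meek functions).** For $J\subseteq\{1,2,3,4\}$, let $M_J(X)$ be the smallest superset of $X$ closed under the rules in $J$.

These functions are monotone in $X$. Two further properties go back to Safaeian et al. Rule 1 has a single directed premise, and rule 3 depends only on the skeleton and v-structures. Hence
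$$M_1(X\cup Y)=M_1(X)\cup M_1(Y),\qquad M_3(X)=X\cup M_3(P).\tag{1}$$

**Definition 2 (Schedule).** A *schedule* is a word $w=i_1\cdots i_k$ over $\{1,2,3,4\}$. It is executed from left to right:
$$\langle w\rangle=M_{i_k}\circ\cdots\circ M_{i_1}.$$
It is *complete* for a class of PDAGs if $\langle w\rangle(P)=C$ on every member of the class. We say that $w$ *contains* $u$ if $u$ is a subsequence of $w$, not necessarily consecutive.

If $w$ contains $u$, monotonicity gives $\langle u\rangle(P)\subseteq\langle w\rangle(P)$.

### 3.2 Complete Schedules

Our main result says that every compelled arc has a derivation of one of three shapes.

**Theorem 3 (Decomposition of $M_{1234}$).** *For every extendable PDAG,*
$$M_{1234}(P)=\langle12\rangle(P)\;\cup\;\langle31\rangle(P)\;\cup\;\langle141\rangle(P).$$

The three terms can be computed separately. In particular, no other rule ever needs an arc produced by rule 2. The decomposition also describes exactly what a schedule must do.

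**Theorem 4 (Complete schedules).** *A schedule is complete for all extendable PDAGs if and only if it contains $12$, $31$ and $141$.*

Thus five passes are necessary and sufficient. Complete schedules of that length include $12341$ and $31412$. A loop that cycles through the four passes has finished after the first pass of its second round.

**Example 5.** Take the path $x-a-b-c$, join a node $y$ to all four nodes, and let $P=\{xy\}$. Rule 1 gives $yb$ and $yc$. Rule 4 then gives $ab$. Only a second pass of rule 1 gives $bc$.

Safaeian et al. also use a stronger form of rule 4, with one directed premise. We state it as it operates in their Algorithm 1, with a proviso for v-structures. Suppose that $a,b,c,d$ are pairwise adjacent except for $d\not\sim c$, and that they induce no v-structure. If $db\in X$, add both $ac$ and $bc$. Let $M_4^+$ apply this sound rule exhaustively.

**Corollary 6 (One pass per rule).** *On every extendable PDAG, $M_{1234}=M_4^+\circ M_3\circ M_2\circ M_1$.*

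**Remark 7.** Some authors apply rules 3 and 4 only when the two other edges at $a$ are undirected. These restricted rules are not monotone, and $12341$ can fail for them. A constant bound still holds: the schedule $134121$ is complete under either convention.

### 3.3 Schedules for Subsets of the Rules

One might expect fewer rules to converge at least as quickly. The next theorem shows that this is false.

**Theorem 8 (Bounded and unbounded alternation).** *Let $\emptyset\ne J\subseteq\{1,2,3,4\}$. A fixed schedule with letters in $J$ computes $M_J$ on all extendable PDAGs if and only if*
$$|J\setminus\{3\}|\le1\qquad\text{or}\qquad\{1,3,4\}\subseteq J.$$
*Each of the remaining functions $M_{12},M_{14},M_{24},M_{123},M_{124},M_{234}$ needs $\Omega(n)$ passes of its own rules on some graphs with $n$ nodes.*

Rules 1, 3 and 4 therefore each provide shortcuts for derivations that the other three can carry out only slowly. It also follows that the four Meek functions generate an infinite monoid under composition, although its largest element is a product of five generators.

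## 4. Applications to COL Problems

### 4.1 Recovering Essential Graphs

For an arc set $X$, define $\Delta(X)$ as follows. Count the arcs of $X$ entering each node. Then simultaneously orient every undirected edge whose ends have different counts toward the end with the larger count.

**Theorem 9 (Schedules on patterns).** *For every pattern,*
$$C=M_1(\Delta(M_1(P)))=M_1\big(M_2(M_1(P)\cup M_3(P))\big).$$
*A schedule is complete for patterns if and only if it contains $1321$, or contains $3121$, or contains all of $12$, $31$ and $141$.*

The algorithm COLD (Essential) runs the schedule $31212\cdots$. By Theorem 9, its output is final after its second application of $M_1$.

The same short schedules handle arbitrary interventions. Given a DAG and a family $\mathcal I$ of target sets with $\emptyset\in\mathcal I$, let $P$ consist of the arcs in v-structures and the arcs with exactly one end in some target. Then $C$ is the arc set of the $\mathcal I$-essential graph (Hauser and Bühlmann, 2012).

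**Corollary 10 ($\mathcal I$-essential graphs).** *On these inputs, $1321$ and $3121$ are complete. If the DAG has no v-structure, $121$ is complete.*

### 4.2 Orienting Chain Components

Partially oriented chain components, the PCCGs of Safaeian et al., have no v-structures. Their Lemma 12 separates $M_2$ from $M_{14}$ on such graphs. We remove the loop that remains inside $M_{14}$.

**Theorem 11 (Schedules without v-structures).** *On extendable PDAGs without v-structures,*
$$M_{14}(P)=\langle141\rangle(P),\qquad C=M_2(P)\cup\langle141\rangle(P).$$
*A schedule is complete for this class if and only if it contains $2$ and $141$.*

Each entry of their dynamic programming table is $M_{14}$ applied to one arc, so it takes at most three passes. By Theorem 8, no constant bound for $M_{14}$ holds once v-structures are allowed.

## 5. Conclusion

The loop over Meek's rules can be replaced by five fixed passes, and we have identified every order of passes that works. We have also determined which subsets of the rules admit a fixed schedule. These results count passes, each of which may propagate along long paths, so they are not by themselves running-time bounds. It would be interesting to know whether the orientation rules for models with latent variables also admit a fixed schedule.

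## Appendices

### Proof Sketch

Appendix A assigns to each node a set of strong parents, determined by the first pass of rule 1. Lemma 14 orients an edge whenever its head has a strong parent that its tail lacks. Lemma 15 shows that rule 1 does not need the output of rule 2. The main step is Lemma 18: a compelled arc explained neither by strong parents nor by rule 1 follows from the input by rule 2 alone. Together these give Theorem 3 in Appendix B. Appendices C–G derive the other results and construct the graphs for the lower bounds.

Induction along an extension follows Chickering (1995). Strong parents adapt two of the strong protection configurations of Andersson et al. (1997). Lemma 13 is related to the parent-set properties of maximally oriented graphs in Meek (1995) and Fang et al. (2022), but it holds after only one pass.

### A. Strong Parents

Fix an extension $D$ and a topological order of it. From now on, $u\to v$ means that $uv$ is an arc of $D$.

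Let $A=M_1(P)$. Let $B$ consist of $A$ and all arcs that a single application of rule 3 or rule 4 to $A$ can add. Put
$$S=M_1(B),\qquad T=M_2(A).$$
By (1), $S\subseteq\langle31\rangle(P)\cup\langle141\rangle(P)$. Also $T=\langle12\rangle(P)$.

We use three immediate facts, which hold for any choice of $D$.

- **(F1)** If $u\to w\leftarrow v$ and $u\not\sim v$, then $uw,vw\in P$. Hence, if $a\to c$ and $ac\notin P$, then $a$ is adjacent to every other parent of $c$ in $D$.
- **(F2)** If $u\sim v$ and $C$ contains a directed path from $u$ to $v$, then $uv\in C$.
- **(F3)** If $X$ is closed under rule 1, $xy\in X$, $y\to c$ and $x\not\sim c$, then $yc\in X$.

**Definition 12 (Strong parent).** An arc $yc\in A$ is *strong* if there is a witness $x$ of one of two types:

1. $xc\in A$ and $x\not\sim y$;
2. $xy\in A$ and $x\not\sim c$.

Let $\sigma(c)$ be the set of nodes $y$ for which $yc$ is strong.

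The sets $\sigma(c)$ do not depend on $D$. Facts (F1) and (F3) give one more fact.

- **(F4)** If $b\to c$ and $bc$ is not strong, then $b$ is adjacent to every other parent of $c$ in $D$, and every $x$ with $xb\in A$ is adjacent to $c$.

**Lemma 13 (Inheritance).** *If $bc$ is an arc of some extension and is not strong, then $\sigma(b)\subseteq\sigma(c)$.*

*Proof.* Work in that extension, and let $y\in\sigma(b)$ have witness $x$. By (F4) and acyclicity, $y\to c$.

If the witness has type 1, then likewise $x\to c$. Thus $x\to c\leftarrow y$ is a v-structure, and $y\in\sigma(c)$.

If it has type 2, then $xy\in A$ and $x\not\sim b$. Adjacency of $x$ and $c$ would give $x\to c$, contrary to (F4). So $x\not\sim c$, and (F3) gives $y\in\sigma(c)$. ∎

Define
$$\Pi=\{ac:\ a\to c,\ \sigma(c)\not\subseteq\sigma(a)\}.$$
This set contains every strong arc, because $a\notin\sigma(a)$.

**Lemma 14 (Unequal strong parents).** *If $ac\in\Pi\setminus B$, there is a v-structure $a\to y\leftarrow x$ with $yc\in A$. In particular, $\Pi\subseteq B\cup T$.*

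*Proof.* Take $y\in\sigma(c)\setminus\sigma(a)$, with witness $x$. Since $ac\notin A$, we have $a\ne y$, and (F1) gives $a\sim y$.

Suppose the witness has type 1. Then $a\sim x$ for the same reason. The triple $x\to a\leftarrow y$ is not a v-structure, because $y\notin\sigma(a)$. Rule 3 gives $ac\in B$, a contradiction.

So $xy\in A$ and $x\not\sim c$. If $x\sim a$, rule 4 gives $ac\in B$. Hence $x\not\sim a$. Now $y\to a$ would imply $y\in\sigma(a)$ by (F3), so $a\to y$. This is the required v-structure, and $ay,yc\in A$ give $ac\in T$. ∎

**Lemma 15 (Consequences of rule 2).** *Let $db\in T$, $b\to c$ and $d\not\sim c$. Then:*

*(a) some $y\in\sigma(c)$ satisfies $dy\in C$;*

*(b) $bc\in S$.*

*Proof.* Since $db\in M_2(A)$, there is a directed path $d=y_0,y_1,\dots,y_k=b$ in $A$. Choose a shortest one. If $i\ge2$ and $d\sim y_i$, then $dy_i\notin A$, so (F1) gives $d\sim y_{i-1}$. Starting from $i=k$, we find that $d$ is adjacent to every other node of the path.

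Let $y$ be the first node of the path adjacent to $c$, and let $x$ be its predecessor. By (F3), $yc\in A$, and $x$ witnesses $y\in\sigma(c)$. By (F2), $dy\in C$. This proves (a).

For (b), we may assume $bc\notin A$. Then $y\ne b$, and (F1) and acyclicity give $y\to b$.

If $x\sim b$, rule 4 with premises $xy,yc$ gives $bc\in B$. Otherwise $x\ne d$, and $yb\in A$ by (F3). Since $d$ is adjacent to $x$ and $y$, rule 4 with premises $xy,yb$ gives $db\in B$. Then $bc\in S$ by (F3). ∎

### B. Proof of Theorem 3

**Definition 16 (Quiet arc).** An arc $ac$ of $D$ is *quiet* if

- **(Q1)** $\sigma(c)\subseteq\sigma(a)$, and
- **(Q2)** every $p$ with $pa\in C$ is adjacent to $c$.

By (Q1), a quiet arc is not strong.

**Lemma 17.** *If $ac$ is quiet and $a\to b\to c$, then $ab$ is quiet and $\sigma(a)=\sigma(b)=\sigma(c)$.*

*Proof.* Since $b\notin\sigma(a)$, condition (Q1) shows that $bc$ is not strong. Lemma 13 gives $\sigma(b)\subseteq\sigma(c)\subseteq\sigma(a)$.

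If $pa\in C$, then $p\to c$ by (Q2) and acyclicity, so $p\sim b$ by (F4). Thus $ab$ is quiet. It is therefore not strong, and Lemma 13 gives $\sigma(a)\subseteq\sigma(b)$. ∎

**Lemma 18 (Quiet arcs need only rule 2).** *Let $ac$ be quiet.*

*(a) There are no nodes $d,b$ with $db\in C$, $b\to c$, $d\not\sim c$ and $d\sim a$.*

*(b) If $ac\in C$, then $ac$ belongs to $P$ or is derivable from quiet arcs of $P$ by rule 2 alone.*

*Proof.* We use induction on the position of $c$, so both statements hold for earlier heads.

**(a)** Suppose such $d,b$ exist. By (Q2), $da\notin C$. Hence $b\ne a$, and some extension $D'$ contains $ad$. By (F2), also $ba\notin C$.

Thus $b\notin\sigma(a)$, so $bc$ is not strong. By (F4), $a\sim b$ and $db\notin A$. Lemma 13 and (Q1) yield
$$\sigma(d)\subseteq\sigma(b)\subseteq\sigma(c)\subseteq\sigma(a).$$
In particular, $a\notin\sigma(d)$. Lemma 13, applied to $ad$ in $D'$, gives $\sigma(a)\subseteq\sigma(d)$. The four sets are therefore equal, and $db$ satisfies (Q1).

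Suppose $db$ also satisfies (Q2). By induction, $db\in T$. Lemma 15(a) gives a node $y\in\sigma(c)=\sigma(d)$ with $dy\in C$. This is impossible, since $yd\in A$.

So there is an arc $pd\in C$ with $p\not\sim b$. Since $db\notin A$, fact (F3) gives $pd\notin A$. We have $p\ne a$ because $a\sim b$. Applying (F1) at $d$ in $D'$ now gives $p\sim a$.

If $b\to a$, then $p\to a\leftarrow b$ is a v-structure, contrary to $ba\notin C$. Therefore $a\to b$, and $ab$ is quiet by Lemma 17. But
$$pd\in C,\qquad d\to b,\qquad p\not\sim b,\qquad p\sim a.$$
This contradicts (a) for the earlier head $b$.

**(b)** For fixed $c$, use a second induction on the distance from $a$ to $c$ in the order. Suppose $ac\in C\setminus P$, and take a rule that derives it from premises in $C$.

Condition (Q2) excludes rule 1, and (a) excludes rule 4. In rule 3 we would have $x,y\in\sigma(c)\subseteq\sigma(a)$, making $x\to a\leftarrow y$ a v-structure. So the rule is rule 2, with premises $ab,bc\in C$.

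By Lemma 17, $ab$ is quiet and $bc$ satisfies (Q1). Suppose $db\in C$ and $d\not\sim c$. Then $d\ne a$, and (F4) for $ab$ gives $d\sim a$, contrary to (a). Hence $bc$ is quiet too. The two induction hypotheses apply to $ab$ and $bc$, which proves (b). ∎

We now show $C\subseteq S\cup T$ by induction on the head of an arc $ac\in C$.

- If $ac$ is quiet, Lemma 18 gives $ac\in M_2(P)\subseteq T$.
- If $ac$ violates (Q1), Lemma 14 gives $ac\in B\cup T$.
- If $ac$ violates (Q2), take $pa\in C$ with $p\not\sim c$. By induction, $pa\in S\cup T$. Either (F3) or Lemma 15(b) gives $ac\in S$.

Together with soundness, this proves Theorem 3. ∎

The three cases also show that
$$C=M_2(P)\cup\Pi\cup S,\tag{2}$$
$$pa\in C,\ \ a\to c,\ \ p\not\sim c\quad\Longrightarrow\quad ac\in S.\tag{3}$$

### C. Proof of Theorem 4

Sufficiency follows from Theorem 3 and monotonicity.

In all lower-bound examples, we list the nodes in a topological order of an extension. By soundness, edges can only be oriented forward. The following observations restrict how an arc $ac$ can be obtained.

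- Rule 1 needs an arc entering $a$. The other rules need an arc entering $c$.
- Rule 2 needs a node between $a$ and $c$ in the order.
- Rule 3 needs a v-structure at $c$.
- Rules 1 and 4 need a *trigger*: a node before $c$ that is adjacent to $a$ but not to $c$.

| Graph | Order | Parents in the extension | Given arcs |
|---|---|---|---|
| $G_1$ | $a,x,b,c$ | $b:\{a,x\}$; $c:\{a,b\}$ | $ab,xb$ |
| $G_2$ | $a,x,y,b,c$ | $x,y:\{a\}$; $b:\{a,x,y\}$; $c:\{x,y,b\}$ | $xb,yb,xc,yc$ |
| $G_3$ | $x,y,a,b,c$ | $y:\{x\}$; $a:\{x,y\}$; $b:\{y,a\}$; $c:\{y,b\}$ | $xy$ |

In $G_1$, the first arc into $c$ must be $bc$, obtained by rule 1. The arc $ac$ has no trigger, and only rule 2 then gives it. So $12$ is necessary.

In $G_2$, the arcs $ax$ and $ay$ are never obtained. Hence $ab$, which has no trigger, is given only by rule 3. For $bc$, rule 2 has no intermediate node, rule 3 is blocked by the v-structure at $b$, and rule 4 would need $ax$ or $ay$. Only rule 1 gives it, from $ab$. So $31$ is necessary.

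The graph $G_3$ is Example 5. No arc into $a$ is ever obtained, because the first would need rule 1 and there is no trigger. The first arc into $b$ is therefore $yb$, by rule 1, and only rule 4 then gives $ab$. The only trigger for $bc$ is $a$, and only $b$ lies between $a$ and $c$. Thus only rule 1 gives $bc$, from $ab$. So $141$ is necessary. ∎

### D. Proofs of Corollary 6 and Remark 7

*Corollary 6.* Let $Z=M_4^+(M_3(T))$. Every instance of rule 4 is an instance of the stronger rule, so $B\cup T\subseteq Z$. It remains to prove $S\subseteq Z$.

We show, by induction along derivations by rule 1, that every arc of $S\setminus A$ lies in $Z$ and that its head has a strong parent. This holds for $B\setminus A$ by the form of rules 3 and 4.

Suppose rule 1 derives $bc\notin A$ from $db$. Then $db\notin A$, so by induction $db\in Z$ and there is a node $y\in\sigma(b)$. Lemma 13 gives $y\in\sigma(c)$, and (F1) gives $y\sim d$. The nodes $d,b,y,c$ induce no v-structure, since $b\to c$ and $y\to c$. The stronger rule therefore gives $bc\in Z$. ∎

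*Remark 7.* Run the passes $134$ with the restricted rules. Consider an instance of the unrestricted rule 3 or 4, with premises in $A$, whose conclusion $ac$ is still missing. One of its two other edges at $a$ must now be directed.

For rule 3, we may assume that this edge is $ax$ or $xa$. In the first case, rule 2 gives $ac$. In the second, rule 1 gives $ay$ and rule 2 then gives $ac$.

For rule 4, either of $ad$ and $ab$ leads to $ac$ by rule 2. The arc $da$ leads to it by rule 1. The arc $ba$ gives $da$ by rule 2, and then $ac$ by rule 1.

After the further passes $121$, the graph thus contains $B\cup T$ and is closed under rule 1. It therefore contains $S\cup T=C$.

To see that $12341$ can fail, take the complete graph on $x,z,a,y,c$ minus the edge between $x$ and $y$, with given arcs $xz,za,zy,xc,yc$. Pass 2 adds $xa$, which blocks the restricted rules 3 and 4. The last pass adds $ay$, and the compelled arc $ac$ is missed. ∎

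### E. Proof of Theorem 8

If $|J\setminus\{3\}|\le1$, then by (1) it suffices to use each rule once, with rule 3 first when present. Theorem 4 covers $J=\{1,2,3,4\}$.

For $J=\{1,3,4\}$, the set $\langle31414\rangle(P)$ contains $S$ and is closed under rules 3 and 4. By (3), it is also closed under rule 1. It therefore equals $M_{134}(P)$.

Three families cover the remaining sets. Each graph has $O(m)$ nodes, and we use the observations of Appendix C.

**The functions $M_{12}$, $M_{14}$ and $M_{124}$.** Order the nodes as
$$a_1,b_1,c_1,\ \dots,\ a_m,b_m,c_m.$$
Join each $a_i$ and each $c_i$ to all later nodes, except that $a_i\not\sim c_i$. The later neighbors of $b_i$ are $c_i$ and, if $i<m$, the node $a_{i+1}$.

Leave undirected all edges $b_i-c_i$ and $b_i-a_{i+1}$, and the edges $a_i-b_i$ for $i\ge2$. Direct the others forward. The earlier end of each undirected edge is adjacent to all other earlier neighbors of its later end, so the forward orientation is an extension.

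Without rule 3, the possible derivations are as follows.

- The arc $b_ic_i$ has consecutive ends and the single trigger $a_i$. Only rule 1 gives it, from $a_ib_i$.
- The arc $b_ia_{i+1}$ has no trigger. Only rule 2 gives it, using $b_ic_i$.
- The arc $a_{i+1}b_{i+1}$ has consecutive ends and the single trigger $b_i$. It follows by rule 1 from $b_ia_{i+1}$, or by rule 4 using $b_ic_i$.

Each of the three functions therefore produces every $b_ic_i$. A pass of rule 2 or 4 must separate the passes producing $b_ic_i$ and $b_{i+1}c_{i+1}$. At least $2m-1$ passes are needed.

**The function $M_{123}$.** Order the nodes as
$$g_m,\dots,g_1,\ c_1,\dots,c_{m+1}.$$
The $g_i$ form a clique, the $c_j$ form a clique, and $g_i\sim c_j$ exactly when $j\le i+1$. The forward orientation has no v-structure. The given arcs are $c_1c_2$ and all $g_ic_i$.

No arc into a node $g_i$ is ever obtained. Without rule 4, a new arc $g_ic_j$ can therefore come only from rule 2, using some $g_ic_l$ with $l<j$. It follows that $g_ic_j$ is never obtained for $j<i$. Hence only rule 2 gives $g_ic_{i+1}$, and it must use $c_ic_{i+1}$.

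For $i<m$, the arc $c_{i+1}c_{i+2}$ has consecutive ends and the single trigger $g_i$. Only rule 1 gives it, from $g_ic_{i+1}$. The derivation thus alternates between rules 2 and 1 for $2m-1$ passes.

**The functions $M_{24}$ and $M_{234}$.** Order the nodes as
$$g_0,c_0,\ g_1,a_1,c_1,\ \dots,\ g_m,a_m,c_m.$$
Take the DAG with the arc $g_0c_0$ and, for $i\ge1$, the parent sets
$$g_i:\{c_{i-1}\},\qquad a_i:\{g_{i-1},c_{i-1},g_i\},\qquad c_i:\{c_{i-1},g_i,a_i\}.$$
For $i\ge1$, make $c_{i-1}-g_i$, $g_i-c_i$ and $a_i-c_i$ undirected. All v-structures are at the nodes $a_i$, whose incoming arcs are given. So the DAG is an extension, and rule 3 never applies.

The arc $a_ic_i$ has consecutive ends and the single trigger $g_{i-1}$. Without rule 1, only rule 4 gives it, using $g_{i-1}c_{i-1}$. The arc $g_ic_i$ has no trigger, and only rule 2 gives it, using $a_ic_i$. Hence $2m$ passes are needed. ∎

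### F. Proofs of Theorem 9 and Corollary 10

*The identities.* In a pattern, every arc of $A$ is strong. Thus $\sigma(c)$ is the set of all parents of $c$ in $A$, and $A\subseteq\Pi$.

No arc of $P$ is quiet, so by Lemma 18(b) no compelled arc is quiet. Every compelled arc therefore lies in $\Pi$ or follows by rule 1 from a compelled arc with an earlier head. Since $\Pi\subseteq C$ by Lemma 14, we obtain $C=M_1(\Pi)$.

If $a\to c$ and $ac\notin A$, Lemma 13 gives $\sigma(a)\subseteq\sigma(c)$. So $a$ never has the larger in-degree in $A$, and $c$ has the larger one exactly when $ac\in\Pi$. Hence $\Pi=\Delta(A)$, which proves the first identity.

For the second, it suffices to show $\Pi\subseteq Z$, where $Z=M_2(A\cup M_3(P))$. Use induction on the head of $ac\in\Pi\setminus A$. Take $y\in\sigma(c)\setminus\sigma(a)$, with witness $x$. As in Lemma 14, $a\sim y$, and a witness of type 1 gives $ac\in M_3(P)$.

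For a witness of type 2, we have $xy\in A$, while $xa\notin A$ by (F3). Thus $x\in\sigma(y)\setminus\sigma(a)$. Since $y\notin\sigma(a)$, Lemma 13 excludes $y\to a$. So $ay\in\Pi$, and $ay\in Z$ by induction. Rule 2 gives $ac\in Z$.

*The schedules.* Sufficiency follows from the second identity and Theorem 4. The graphs $G_1$ and $G_2$ are patterns, so $12$ and $31$ are necessary.

Now take the pattern of the DAG with order $a,x,y,b,c,e,f$ and parent sets
$$x,y:\{a\},\quad b:\{a,x,y\},\quad c:\{a,b\},\quad e:\{b,c\},\quad f:\{b,e\}.$$
Its given arcs are $xb$ and $yb$. The observations of Appendix C leave exactly these derivations for the arcs $ab,ac,ce,ef$:

- $ab$ by rule 3;
- $ac$ by rule 4, or by rule 2 using $ab$;
- $ce$ by rule 4, or by rule 1 from $ac$;
- $ef$ by rule 1 from $ce$.

The first arcs into $c$ and $e$ must come from rule 1. If $ac$ or $ce$ is obtained by rule 4, a schedule that reaches $ef$ therefore contains $141$. Otherwise, the pass of rule 2 producing $ac$ is preceded by passes of rules 1 and 3 and followed by a pass of rule 1. The schedule then contains $1321$ or $3121$. ∎

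*Corollary 10.* We encode interventions by extra nodes, a standard device (see Yang et al., 2018). For each nonempty target $I$, add two new nodes, each with arcs into all of $I$ and no other edges. The new v-structures record exactly which arcs enter each target. The extensions of the enlarged DAG's pattern therefore restrict exactly to the extensions of $G$.

Apply the second identity of Theorem 9 to this pattern, and consider the steps involving a new node. Such a step of rule 1 produces an arc leaving a target, which is already in $P$. No step of rule 2 involves a new node.

In a step of rule 3, at most one of $x,y$ is new, since otherwise $x\to a\leftarrow y$ is a v-structure. If $y$ is new and belongs to the target $I$, then $a,c\in I$, $x\notin I$ and $a\to x\to c$. Both of these arcs lie in $P$, so rule 2 reproduces the step.

The second identity thus holds for $G$ as well. Without v-structures, $M_3$ does nothing. ∎

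### G. Proof of Theorem 11

Without v-structures, Lemma 14 gives $\Pi\subseteq S$, and $S\subseteq\langle141\rangle(P)$. Equation (2) now gives the formula for $C$.

By Lemma 18(a), an arc derived by rule 4 from compelled premises is not quiet. It therefore lies in $\Pi$, or in $S$ by (3). Hence $S$ is closed under rules 1 and 4, and
$$M_{14}(P)\subseteq S\subseteq\langle141\rangle(P)\subseteq M_{14}(P).$$

Finally, $G_3$ has no v-structure and requires $141$. A triangle with given arcs $ab,bc$ requires rule 2. ∎

## References

S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541, 1997.

C. W. Bang and V. Didelez. Do we become wiser with time? On causal equivalence with tiered background knowledge. *UAI*, 2023. arXiv:2306.01638.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 87–98, 1995.

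Z. Fang, R. Zhao, Y. Liu and Y. He. On the representation of causal background knowledge and its applications in causal inference. arXiv:2207.05067, 2022.

A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13, 2012.

M. Luttermann, M. Wienöbst and M. Liśkiewicz. Practical algorithms for orientations of partially directed graphical models. *CLeaR*, PMLR 213:259–280, 2023.

C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 403–410, 1995.

R. Safaeian, S. Salehkaleybar and M. Tabandeh. Fast causal orientation learning in directed acyclic graphs. arXiv:2205.13919, 2022.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

M. Wienöbst, M. Bannach and M. Liśkiewicz. Extendability of causal graphical models: Algorithms and computational complexity. *UAI*, PMLR 161:1248–1257, 2021.

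M. Wienöbst, M. Bannach and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 24, 2023.

K. Yang, A. Katcoff and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.
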